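# Generic Augmented Lagrangian Duality in Optimal Control: One Equality Constraint versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the gap between a constrained optimal control problem and its generalized augmented Lagrangian dual problems vanishes for almost every right-hand side. For Lipschitz data, finitely many inequality constraints and at most one equality constraint, we prove that it does. For the class of Lipschitz problems whose only constraint is one equality, we show that an augmenting function $\sigma$ is exact at almost every feasible right-hand side of every problem if and only if $\liminf_{u\to0}\sigma(u)\,|\log|u||>0$. With two equality constraints the answer is negative, even for $C^\infty$ data and even if the initial state is perturbed as well. We construct a time-dependent control-affine system in $R^8$ whose primal value is 1 and whose dual value is 0 for every augmenting function continuous at the origin. This holds for all initial states in the unit cube outside a set of prescribed small measure, and for almost all terminal states in the cube. It remains true when only two terminal coordinates are prescribed.

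**Key words:** augmented Lagrangian, exact penalization, Nikodym set, optimal control, perturbation function, zero duality gap

## 1. Introduction

Augmented Lagrangian duality for nonconvex programs goes back to Rockafellar [12]. It was extended to convex augmenting functions in [13] and to nonconvex ones in [3]. Building on [14], Huang and Yang [4] characterized the zero duality gap property by the lower semicontinuity of the perturbation function at the origin. They pointed to constrained optimal control, treated by control parametrization [16], as a field of application. In that field the criterion is difficult to check, because a limit of trajectories need not be a trajectory. One would therefore like to know whether it holds at least for almost every right-hand side of the constraints.

Several known results suggest that it should. With inequality constraints only, the optimal value is monotone, and Clarke [1] deduced that almost every perturbed problem is calm. For smooth finite-dimensional programs, Sard's theorem gives regularity for almost every right-hand side (see [15]). In optimal control, Warga [17] linked a gap between a problem and its relaxation to abnormality in the maximum principle, and this link was developed further in [11, 2, 9]. Thus a gap is tied to critical values of the endpoint map. Sard's theorem fails for general maps on infinite-dimensional spaces [8], but endpoint maps are rather special, and a critical value need not produce a gap. To our knowledge, the question has not been settled for equality constraints.

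In this paper, we show that the answer depends on the number of equality constraints. With two of them, a problem with $C^\infty$ data can have a duality gap for almost every right-hand side in a square (Theorem 3.1). This is not caused by an exceptional initial state. When both endpoints are prescribed, the gap occurs for a set of pairs of endpoints of nearly full measure in a cube. The same example shows that control parametrization with exactly imposed terminal constraints can give the wrong value for almost every target (Corollary 3.1).

With at most one equality constraint and Lipschitz data, there is no gap for almost every right-hand side. Moreover, an augmenting function of order $1/|\log|u||$ is then exact at almost every feasible right-hand side (Theorem 4.1). This order cannot be improved in the Lipschitz class. Even for $C^\infty$ data, no finite convex augmenting function and no power $|u|^\alpha$ has the same property (Theorem 4.2).

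Some ingredients have classical sources. Encoding binary digits in a smooth map is the idea behind the counterexamples to Sard's theorem in [8, 5]. To allow a set of initial states of positive measure, we use a quantitative version of Nikodym's set [10]. It is built from Perron trees written in binary form, as in [6]. The positive result uses the entropy bound for Lipschitz functions [7], in the spirit of Yomdin's estimates for critical values [18].

## 2. Generalized Augmented Lagrangians for Control Problems

Let $X$ be the set of trajectories of
$$\dot x=F(t,x,a(t)),\quad t\in[0,T],\qquad x(0)=x_0\in R^n,$$
where the control $a$ is measurable with values in a nonempty compact set $A$. We assume throughout that $F$ is continuous, bounded, and Lipschitz in $x$ uniformly in $(t,a)$. For $b\in R^m$, consider the problem
$$(\mathrm{CP}_b)\qquad \inf_{x\in X} f_0(x)\quad\text{s.t.}\quad g_j(x)\le b_j\ \ (j\le m_1),\qquad g_j(x)=b_j\ \ (m_1<j\le m).$$
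The functionals $f_0,g_j:X\to R$ are assumed to be Lipschitz in the supremum norm. We refer to these assumptions as *Lipschitz data*. They cover terminal, integral and maximum functionals with Lipschitz integrands.

Denote the optimal value by $v(b)$, with $v(b)=+\infty$ if the problem is infeasible. The perturbation function of $(\mathrm{CP}_b)$ is $u\mapsto v(b-u)$.

As in [3, 4], a generalized augmenting function is a lower semicontinuous (lsc) function $\sigma:R^m\to[0,+\infty]$ with bounded level sets that vanishes exactly at the origin. The generalized augmented Lagrangian is
$$l_b(x,y,r)=\inf\{f_0(x)-\langle y,u\rangle+r\sigma(u):\ g(x)+u-b\in R_-^{m_1}\times\{0\}\}.$$
The dual function and the dual value are
$$\psi_b(y,r)=\inf_{x\in X}l_b(x,y,r)=\inf_u\{v(b-u)-\langle y,u\rangle+r\sigma(u)\},\qquad v_D(b)=\sup_{y\in R^m,\ r>0}\psi_b(y,r).\tag{1}$$
Clearly $v_D\le v$. We say that $\sigma$ is *exact at* $b$ if $v(b)$ is finite and $\psi_b(y,r)=v(b)$ for some $(y,r)$.

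Let $\bar v(b)=\sup_{\delta>0}\inf_{|u|<\delta}v(b-u)$ be the lsc hull of $v$. We need the criterion of [4, 14] in the following form.

**LEMMA 2.1.** *We have $v_D\ge\bar v$. If $\sigma$ is continuous at the origin, then $v_D=\bar v$.*

*Proof.* The number $\sigma_\delta=\inf_{|u|\ge\delta}\sigma(u)$ is positive for $\delta>0$, and $f_0$ is bounded on $X$. The first claim follows from
$$\psi_b(0,r)\ge\min\Big\{\inf_{|u|<\delta}[v(b-u)+r\sigma(u)],\ \inf_X f_0+r\sigma_\delta\Big\}.\tag{2}$$
For the second, insert into (1) a sequence $u_k\to0$ with $v(b-u_k)\to\bar v(b)$. □

The continuity assumption cannot simply be dropped, since the indicator function of $\{0\}$ never leaves a gap.

Both of our examples read binary digits from a scalar trajectory. Fix $C^\infty$ functions $\theta,\kappa:R\to[0,1]$ and $\beta:R\to[0,\infty)$ such that:

- $\theta=0$ on $(-\infty,1/3]$ and $\theta=1$ on $[2/3,\infty)$;
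- $\kappa$ is supported in $(1,4)$ and equals 1 on $[3/2,7/2]$;
- $\beta$ is supported in $(0,1)$ and has integral 1.

Given summable numbers $\ell_j>0$, let $t_1=0$ and $t_{j+1}=t_j+5\ell_j$. We call $[t_j,t_{j+1}]$ *stage* $j$. With $\tau=(t-t_j)/\ell_j$, put
$$P_j(t,s)=\ell_j^{-1}\beta(\tau-2)\,\theta(s/\ell_j),\qquad Q_j(t,s)=12\,\ell_j^{-1}\kappa(\tau)\sin^2(\pi s/\ell_j).$$
These functions vanish outside stage $j$, and their derivatives of order $i$ are bounded by $C_i\ell_j^{-i-1}$. For a 1-Lipschitz function $s(\cdot)$, define
$$D_j=\int P_j(t,s(t))\,dt\in[0,1],\qquad E_j=\int Q_j(t,s(t))\,dt\in[0,36].$$
Both functionals are Lipschitz in the supremum norm, with constant $C/\ell_j$.

**LEMMA 2.2.** *The following statements hold.*

(a) *If $E_j<1$, then $D_j\in\{0,1\}$.*

(b) *If $E_j=0$, then $s$ is constant on a subinterval of stage $j$.*

(c) *For any $d_j\in\{0,1\}$, there is a 1-Lipschitz $s$ with $s(0)=0$, $D_j=d_j$ and $E_j=0$ for all $j$.*

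(d) *For any $d_j\in\{0,1\}$ and $\rho_j>0$, there is a 1-Lipschitz $s$ with $s(0)=0$, $|\dot s|=1$ a.e., $D_j=d_j$ and $E_j\le\rho_j$ for all $j$.*

*Proof.* The ratio $\xi=s/\ell_j$ is 1-Lipschitz in $\tau$. Suppose that $\xi\in(1/3,2/3)$ at some $\tau_0\in[2,3]$. Then $\sin^2\pi\xi\ge1/4$ for $|\tau-\tau_0|\le1/6$, so $E_j\ge1$. Otherwise $\theta(\xi)$ is identically 0 or identically 1 on $[2,3]$. This proves (a).

If $E_j=0$, then $\xi$ is integer-valued on $[3/2,7/2]$, which gives (b).

For (c), let $\xi$ equal $d_j$ on $[1,4]$, vanish at $\tau=0$ and $\tau=5$, and be affine in between. For (d), approximate this function uniformly on each stage by a zigzag with slopes $\pm1$ and the same end values. An error in $\xi$ below $1/3$ does not change $D_j$, and $E_j$ tends to zero with the error. □

We shall use a standard fact about sums whose $j$th term is smooth and supported in stage $j$. If every derivative of that term, including the term itself, tends to zero uniformly on bounded sets as $j\to\infty$, then the sum is $C^\infty$.

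## 3. Persistence of the Duality Gap

In this section, we construct the problem with a duality gap. Its control writes, alternately, the binary digits of two coordinates. A further, nondecreasing coordinate records the errors $E_j$, and any positive error eventually stops the writing. A control with values $\pm1$ always makes an error, so it writes only finitely many digits.

The main difficulty is to prevent the control from compensating for its errors in advance, and to do so for a set of initial states of positive measure. This is the role of the Nikodym set.

### 3.1. A QUANTITATIVE NIKODYM SET

For $j\ge1$, put
$$\varepsilon_j=2^{\,1-(\log_2 j)^2/196}.$$
This sequence decreases strictly, and faster than every power of $1/j$.

**LEMMA 3.1.** *For every $\eta\in(0,1)$, there are a Borel set $K\subset[0,1]^2$ of measure greater than $1-\eta$, a function $\omega:[0,1]^2\to[0,2]$ and a constant $C_0\ge1$ with the following property. If $j\ge1$, $c\in[0,1]^2$, $q\in K$ and $q_1\le c_1-\varepsilon_j$, then*
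$$|q_2-c_2-\omega(c)(q_1-c_1)|\ge2^{-C_0\sqrt j}.\tag{3}$$

*Proof.* Fix an integer $N>11/\eta$, and set
$$\lambda_k=2^{-k^2},\qquad n_k=96^kN,\qquad \delta_0=1,\qquad \delta_k=3\cdot4^{-n_k}\lambda_k\delta_{k-1}.$$
Divide $[0,1]$ into intervals $I=[t_I,t_I+\lambda_k]$, called intervals of level $k$. For $k\ge1$, each lies in a unique interval of level $k-1$, its parent.

To each $I$ we attach a finite list $\mathcal L(I)$ of affine functions. At level 0 the list contains only the zero function. At level $k\ge1$, write $n=n_k$ and
$$S_d(\rho)=\sum_{i=1}^{2n}2^{-i}d_i\Big(1+\frac{i\rho}{n}\Big),\qquad d\in\{0,1\}^{2n}.$$
Each $\varphi$ in the list of the parent of $I$ contributes to $\mathcal L(I)$ the *children*
$$\varphi_{l,d}(t)=\varphi(t)+\lambda_k\delta_{k-1}\Big[l+S_d\Big(\frac{t-t_I}{\lambda_k}\Big)\Big],\qquad l=0,\dots,\lambda_k^{-1}-1,\quad d\in\{0,1\}^{2n}.$$
By induction, a list of level $k$ has $3^k/\delta_k$ entries. A child differs from $\varphi$ by at most $2\delta_{k-1}$ on $[0,1]$. Its slope exceeds that of $\varphi$ by a number in $[0,\delta_{k-1}]$.

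*Step 1: a line through every point.* Let $\rho\in[0,1]$, and list the words $d$ in increasing binary order. The first value $S_d(\rho)$ is 0, and the last is at least $1-4^{-n}$. In passing from one word to the next, some digit $d_i$ changes from 0 to 1 and all later digits change from 1 to 0. The increment of $S_d(\rho)$ is therefore at most
$$\Big(1+\frac{i\rho}n\Big)\Big(2^{-i}-\sum_{i'=i+1}^{2n}2^{-i'}\Big)\le3\cdot4^{-n}.$$
Hence the intervals $[S_d(\rho),S_d(\rho)+3\cdot4^{-n}]$ cover $[0,1]$.

Given $c\in[0,1]^2$, choose nested intervals $I_k\ni c_1$ of level $k$. By this covering property, we can choose successive children $\varphi_k\in\mathcal L(I_k)$ with $0\le c_2-\varphi_k(c_1)\le\delta_k$. Since $\delta_k\le\delta_{k-1}/2$, they converge to an affine function $\varphi_\infty$ satisfying
$$\varphi_\infty(c_1)=c_2,\qquad |\varphi_\infty-\varphi_k|\le4\delta_k\ \text{ on }[0,1].\tag{4}$$
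Let $\omega(c)\in[0,2]$ be its slope.

*Step 2: compression to the left.* For $I$ of level $k\ge1$, put
$$J(I)=[t_I-2\lambda_{k-1},\ t_I-\lambda_k].$$
If $t\in J(I)$, then $\rho=(t-t_I)/\lambda_k$ lies in $[-4^k,-1]$. Let $i_0=\lfloor n/|\rho|\rfloor\le n$. For $i>i_0$,
$$-4^k(i-i_0)/n\le1+i\rho/n\le0.$$
So, once $d_1,\dots,d_{i_0}$ are fixed, $S_d(\rho)$ lies in an interval of length $2\cdot4^k2^{-i_0}/n$. The points within $15\cdot4^{-n}$ of some $S_d(\rho)$ therefore form a set of measure at most
$$2\cdot4^k/n+30\cdot2^{-n}\le32\cdot4^k/n.$$

Let $O_k$ be the set of $q\in R^2$ such that $q_1\in J(I)$ and $|q_2-\varphi(q_1)|<5\delta_k$ for some $I$ of level $k$ and some $\varphi\in\mathcal L(I)$. For fixed $I$ and $q_1$, sum the preceding estimate over $l$ and over the parent list. The admissible values of $q_2$ have measure at most $3^{k-1}\cdot32\cdot4^k/n_k$. There are $1/\lambda_k$ intervals $I$, and $|J(I)|\le2\lambda_{k-1}=4^k\lambda_k$. Hence
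$$|O_k|\le\frac{32}{3}\cdot\frac{48^k}{n_k}<\frac{11}{N}\,2^{-k}.$$
Thus $K=[0,1]^2\setminus\bigcup_{k\ge1}O_k$ has measure greater than $1-\eta$.

*Step 3: separation.* The left end of $J(I_1)$ is negative. For $i\ge2$, the left end of $J(I_i)$ does not exceed the right end of $J(I_{i-1})$. So $J(I_1),\dots,J(I_k)$ cover $[0,c_1-2\lambda_k]$.

If $q\in K$ and $q_1\le c_1-2\lambda_k$, then $q_1\in J(I_i)$ for some $i\le k$, and hence $|q_2-\varphi_i(q_1)|\ge5\delta_i$. By (4),
$$|q_2-\varphi_\infty(q_1)|\ge\delta_i\ge\delta_k.$$
Given $j$, take $k=\lfloor(\log_2j)/14\rfloor+1$. Then $2\lambda_k\le\varepsilon_j$ and
$$\log_2(1/\delta_k)\le\sum_{i\le k}(2n_i+i^2)\le4N\cdot128^k\le512N\sqrt j.$$
This proves (3) with $C_0=512N$. □

### 3.2. CONSTRUCTION OF THE CONTROL PROBLEM

Fix $\eta$, and take $K,\omega,C_0$ from Lemma 3.1. Write the state as
$$x=(s,z_1,z_2,q_1,q_2,c_1,c_2,w)\in R^8.$$
Define
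$$e=q_1-c_1,\qquad \nu=q_2-c_2-w(q_1-c_1).$$
Let $\Delta$ be the distance from $(\nu,c,w)\in R^4$ to the set $\{(0,c^*,\omega(c^*)):c^*\in[0,1]^2\}$. Put $\gamma_j=2^{-C_0\sqrt j}/6$, and note that $\gamma_j\le\min\{1,\varepsilon_j\}$.

Choose $C^\infty$ functions $\chi_j:R^8\to[0,1]$ such that
$$\chi_j=1\ \text{ if } e\le\varepsilon_{j+1}\text{ and }\Delta\le\gamma_{j+1},\qquad \chi_j=0\ \text{ if } e\ge\varepsilon_j\text{ or }\Delta\ge\gamma_j.\tag{5}$$
We take $\chi_j$ to be a product of two mollified indicator functions, one in $e$ and one in $(\nu,c,w)$. The differences $\varepsilon_j-\varepsilon_{j+1}$ and $\gamma_j-\gamma_{j+1}$ are both of size $2^{-o(j)}$. So each derivative of $\chi_j$ is bounded by $2^{o(j)}$ on bounded sets.

The time interval is a concatenation of blocks, each described in its own clock. In a block, a coordinate is constant unless its derivative is specified. The running cost $L$ is zero unless it is specified.

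A *free block* for a coordinate $x_i$ has length 1 and dynamics $\dot x_i=M\beta(t)a$, where $M$ is a large constant. By switching once from $a=1$ to $a=-1$, the control can change $x_i$ by any amount in $[-M,M]$. The blocks are as follows.

(B1) Four free blocks, for $s,c_1,c_2,w$.

(B2) The *writing block*, with $t\in[-1,2]$. Take $\ell_j=1/(5j(j+1))$, so that the stages fill $[0,1)$. Let $\zeta:R\to[0,1]$ be smooth, supported in $(-1,2)$ and equal to 1 on $[0,1]$. Put $h_{2i-1}=(2^{1-i},0)$ and $h_{2i}=(0,2^{1-i})$. The dynamics are
$$\begin{aligned}\dot s&=\zeta(t)a,\\ \dot q&=(1,w)\sum_j3\varepsilon_jQ_j(t,s),\\ \dot z&=-\beta(t+1)(1,1)+\sum_j\chi_j(x)P_j(t,s)h_j.\end{aligned}\tag{6}$$

(B3) A free block for $s$.

(B4) Two *paid blocks* of length 1, for $i=1,2$, in which
$$\dot z_i=M\beta(t)\theta(s-1)a,\qquad L=\tfrac12\beta(t)\theta(s).$$

(B5) Six free blocks, for all coordinates other than $z_1,z_2$.

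The total time is $T=16$. On bounded sets, the derivatives of order $i$ of the $j$th terms of the two sums in (6) are $O(\varepsilon_jj^{2i+2})$ and $O(2^{-j/2+o(j)})$, respectively. Both bounds tend to zero, so the data are $C^\infty$.

Trajectories that start in $[0,1]^8$ with $|a|\le1$ stay in a fixed ball. Multiplying the data by a cutoff equal to 1 on that ball, we may assume that they have compact support.

Let $Z\in R^2$ be the total change of $z$ during (B2). Let $D_j,E_j$ refer to the function $s$ in that block.

**LEMMA 3.2.** *Suppose that $x_0\in[0,1]^8$ has its $q$-component in $K$, and that $|a|\le1$. Then at least one of the following holds:*

(i) *some coordinate of $Z$ is a dyadic rational;*

(ii) *$E_j=0$ for all $j$, and $Z=(-1,-1)+\sum_jD_jh_j$.*

*Proof.* We use the clock of (B2). During this block $c$, $w$ and $\nu$ are constant, hence so is $\Delta$. The function $e$ is nondecreasing and grows by $3\varepsilon_jE_j$ in stage $j$. Since $q$ does not move before the first stage, $q(0)\in K$.

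We first show that
$$\Delta<\gamma_j\quad\Longrightarrow\quad e(0)>-2\varepsilon_j.\tag{7}$$
If $\Delta<\gamma_j$, there is $c^*\in[0,1]^2$ such that $|\nu|$, $|c-c^*|$ and $|w-\omega(c^*)|$ are all less than $\gamma_j$. In particular, $|w|\le3$. For $q=q(0)$,
$$q_2-c_2^*-\omega(c^*)(q_1-c_1^*)=\nu+(c_2-c_2^*)+w(c_1^*-c_1)+(w-\omega(c^*))(q_1-c_1^*).$$
The right-hand side is less than $6\gamma_j=2^{-C_0\sqrt j}$ in absolute value. Lemma 3.1 therefore gives $q_1>c_1^*-\varepsilon_j$. So $e(0)>-\varepsilon_j-\gamma_j$, which proves (7).

Call stage $j$ *clean* if $\Delta<\gamma_{j+1}$ and $e(t_{j+1})<\varepsilon_{j+1}$. For a clean stage, (7) gives
$$\sum_{i\le j}3\varepsilon_iE_i=e(t_{j+1})-e(0)<3\varepsilon_{j+1}.\tag{8}$$
Thus $E_j<1$, and $D_j\in\{0,1\}$ by Lemma 2.2(a). Also $\chi_j=1$ throughout the stage, so the stage adds $D_jh_j$ to $z$.

If all stages are clean, let $j\to\infty$ in (8) to obtain (ii). Otherwise, let $j$ be the first stage that is not clean. By (5) and the monotonicity of $e$, we have $\chi_i=0$ throughout stage $i$ for every $i>j$. Hence
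$$Z=(-1,-1)+\sum_{i<j}D_ih_i+\alpha h_j$$
for some $\alpha\in[0,1]$. Since one coordinate of $h_j$ is zero, (i) holds. □

**THEOREM 3.1** (Persistent duality gap). *For every $\eta\in(0,1)$, there are compactly supported $C^\infty$ maps $F_0,F_1:[0,16]\times R^8\to R^8$ and $L:[0,16]\times R^8\to[0,\infty)$, and a Borel set $\Omega\subset[0,1]^8$ of measure greater than $1-\eta$, with the following property. For every $x_0\in\Omega$, the problem*
$$\inf\int_0^{16}L(t,x)\,dt\quad\text{s.t.}\quad \dot x=F_0(t,x)+aF_1(t,x),\quad a(t)\in\{-1,1\},\quad x(0)=x_0,\quad x(16)=b$$
*satisfies*

(a) *$v(b)=1$ for almost every $b\in[0,1]^8$;*

(b) *$v_D(b)=0$ for every $b\in[0,1]^8$ and every generalized augmenting function that is continuous at the origin.*

*The same conclusions hold, with $b\in[0,1]^2$, if only the two coordinates $z_1,z_2$ of $x(16)$ are prescribed.*

*Proof.* Take the system above, and let $\Omega=\{x_0\in[0,1]^8:q\in K\}$. Denote by $z_0$ and $b_z$ the $z$-components of $x_0$ and $b$.

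In the controls constructed below, (B1) sets $s=0$, $c=q$ and $w=\omega(q)$. On the part $[-1,0]$ of (B2) we choose $a$ with $\int_{-1}^0\zeta a\,dt=0$. The first stage then begins with $s=e=\Delta=0$. The state at the end of (B2) is bounded independently of $M$, because $\sum\varepsilon_j<\infty$. We fix $M$ so large that all the adjustments made below are possible.

(a) Setting $s=2$ in (B3), we can steer $z$ to $b_z$ in (B4), and the other coordinates to their targets in (B5). The cost is 1, so $v(b)\le1$.

The cost of any trajectory is $\theta(s^*)$, where $s^*$ is the constant value of $s$ during (B4). If the cost is less than 1, then $s^*<2/3$. Hence $\theta(s^*-1)=0$, and $z$ moves only in (B2). For a feasible trajectory this means $Z=b_z-z_0$.

Since $|\dot s|=1$ a.e. during the stages, Lemma 2.2(b) excludes case (ii) of Lemma 3.2. So some coordinate of $b_z-z_0$ is a dyadic rational. Such $b$ form a null set.

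(b) Suppose that both coordinates of $b_z-z_0$ are dyadic rationals in $(-1,1)$. Then
$$b_z-z_0=(-1,-1)+\sum_{j\le J}d_jh_j$$
for some finite $J$ and some $d_j\in\{0,1\}$. Put $d_j=0$ for $j>J$. Apply Lemma 2.2(d) with $\sum_j3\varepsilon_j\rho_j\le\varepsilon_{J+1}$.

Then $\chi_j=1$ in the stages $j\le J$, and $P_j(t,s(t))=0$ in the later ones. So $Z=b_z-z_0$. Set $s=0$ in (B3), and steer the other coordinates to their targets in (B5). The cost is zero.

Thus $v=0$ on a dense subset of $[0,1]^8$. Since $v\ge0$, we have $\bar v=0$ on the cube, and Lemma 2.1 gives (b).

The lower bound in (a) used only the constraint on $z$. This proves the last assertion. □

*Remark 3.1.* The gap occurs on a set of pairs $(x_0,b)\in[0,1]^{16}$ of measure greater than $1-\eta$. If the condition $x(0)=x_0$ is also moved into the augmented Lagrangian, the dual value is still 0, by the proof of Lemma 2.1. Adding to the cost any functional bounded by $1/4$ in absolute value leaves a gap of at least $1/2$.

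Replacing $\{-1,1\}$ by its convex hull removes the duality gap. The difficulty then reappears in the parametrization of the control.

**COROLLARY 3.1.** *In Theorem 3.1, replace the control set by $[-1,1]$, and let $x_0\in\Omega$. Then $v(b)=0$ for every $b\in[0,1]^8$. However, for almost every $b\in[0,1]^8$, the infimum over feasible piecewise polynomial controls with finitely many pieces is 1.*

*Proof.* Argue as in part (b) above, using Lemma 2.2(c). Then $e=\Delta=0$ in all stages, and every $Z\in[-1,1]^2$ is obtained at zero cost.

The cost 1 is attained by a piecewise constant control, as in part (a). Suppose that a feasible piecewise polynomial control has smaller cost. Then $Z=b_z-z_0$.

In case (ii) of Lemma 3.2, the control vanishes on intervals accumulating at the time $t=1$ of (B2). It therefore vanishes on a left neighborhood of that time, where $s$ is constant. So $D_j=\theta(s/\ell_j)$ is eventually constant, and both coordinates of $Z$ are dyadic. In either case of Lemma 3.2, $b$ lies in a null set. □

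## 4. Exactness with at Most One Equality Constraint

We return to the general problem $(\mathrm{CP}_b)$ with Lipschitz data. A connected set of trajectories is mapped by one equality constraint onto an interval. This is the property that has no counterpart for two constraints.

### 4.1. SUFFICIENCY OF LOGARITHMIC AUGMENTING FUNCTIONS

**LEMMA 4.1.** *There is $C_1>0$ such that, for every integer $k\ge1$, the set $X$ is covered by at most $\exp(C_1k)$ connected subsets of $X$ of diameter at most $C_1/k$.*

*Proof.* The trajectories have a common initial point and a common Lipschitz constant. Take a time grid of mesh at most $1/k$ with $O(k)$ points. At each grid time, record the lattice cube of side $1/k$ that contains the state. Given one entry, the next has a bounded number of possible values. So there are $\exp(O(k))$ records, and trajectories with the same record are within $O(1/k)$ of each other.

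Let $x,\tilde x$ have the same record, with controls $a,\tilde a$. Let $x^\tau\in X$ be generated by $a$ on $[0,\tau]$ and by $\tilde a$ afterwards. By Gronwall's inequality, $\tau\mapsto x^\tau$ is a continuous path from $\tilde x$ to $x$, and $\|x^\tau-\tilde x\|_\infty=O(1/k)$.

For each record, fix $x$ and take the union of these paths over all $\tilde x$ with that record. □

**THEOREM 4.1** (Generic zero duality gap and exactness). *Suppose that the data are Lipschitz and $m-m_1\le1$. Then, for almost every $b\in R^m$, the following hold.*

(a) *$v_D(b)=v(b)$ for every generalized augmenting function.*

(b) *If $v(b)$ is finite, then every generalized augmenting function satisfying*
$$\liminf_{u\to0,\ u\ne0}\ \sigma(u)\,\big|\log|u|\big|>0\tag{9}$$
*is exact at $b$, with the multiplier $y=0$.*

*Proof.* Let $V=\min\{v,\ 1+\sup_Xf_0\}$, and let $\bar V$ be its lsc hull. Let $\iota\in R^m$ have its first $m_1$ entries equal to 1 and the others equal to 0. Put $\delta_k=\exp(-(C_1+1)k)$.

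Suppose first that $m_1=m-1$. The functional $g_m$ maps each set in Lemma 4.1 onto an interval. The points within $\delta_k$ of an endpoint of one of these intervals form a set of measure at most $4\exp(-k)$. By the Borel–Cantelli lemma, almost every number $b_m$ avoids these sets for all large $k$.

Take such $b_m$ and $k$, and any $b$ with this last coordinate. Let $x$ be feasible for some $b'$ with $|b'-b|<\delta_k$, and choose a covering set containing $x$. Its interval contains $b'_m$ and has no endpoint within $\delta_k$ of $b_m$, so it contains $b_m$. Thus there is $\hat x\in X$ with $g_m(\hat x)=b_m$ and $\|\hat x-x\|_\infty\le C_1/k$.

Since the functionals are Lipschitz and $\delta_k\le1/k$, there is a constant $C$ such that
$$V\big(b+(C/k)\iota\big)\le V(b')+C/k\qquad\text{whenever }|b'-b|<\delta_k.\tag{10}$$
For infeasible $b'$ this inequality is trivial. If $m_1=m$, then (10) holds for all $b$ and $k$ by monotonicity.

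The bounded Borel function $\bar V$ is nonincreasing in the direction $\iota$. Monotone functions are differentiable almost everywhere, so Fubini's theorem gives
$$|\bar V(b+\tau\iota)-\bar V(b)|=O(|\tau|)\quad\text{as }\tau\to0\tag{11}$$
for almost every $b$. This is trivial if $\iota=0$.

Fix $b$ for which both conclusions hold. Apply (10) at the point $b-(C/k)\iota$, and take the lower limit as $b'$ tends to that point. We obtain
$$V(b)\le\bar V\big(b-(C/k)\iota\big)+C/k.$$
By (11), $V(b)=\bar V(b)$. Hence $v$ is lsc at $b$, also when $v(b)=+\infty$. Lemma 2.1 gives (a).

Now let $v(b)$ be finite. By (10) and (11), there is $C'$ such that $v(b')\ge v(b)-C'/k$ whenever $k$ is large and $|b'-b|<\delta_k$. Choosing the largest admissible $k$, we find $C''$ such that
$$v(b-u)\ge v(b)-\frac{C''}{|\log|u||}$$
for all small $u\ne0$. Together with (9) and (2), this gives $\psi_b(0,r)=v(b)$ for large $r$. □

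An example satisfying (9) is $\sigma(u)=|u|+1/\log(2+1/|u|)$, with $\sigma(0)=0$.

### 4.2. NECESSITY OF THE LOGARITHMIC CONDITION

**THEOREM 4.2.** *Let $\sigma$ be a generalized augmenting function on $R$ that violates* (9). *Then there is a problem with Lipschitz data, dynamics $\dot s=a\in[-1,1]$, $s(0)=0$, and a single constraint $g(s)=b$, such that $v$ is finite on $[0,1]$ and $\sigma$ fails to be exact at almost every $b\in[0,1]$.*

*If, moreover, $\liminf_{u\to0,\,u\ne0}\sigma(u)|\log|u||^k=0$ for every $k$, then one can take $f_0=\int L(t,s)\,dt$ and $g=\int G(t,s)\,dt$ with $L,G\in C^\infty$.*

*Proof.* We choose numbers $u_k\ne0$ inductively. Define $j_k$ and $\mu_k$ by
$$2^{-j_k-1}<|u_k|\le2^{-j_k},\qquad \mu_k=k\big(\sigma(u_k)+|u_k|\big),$$
and put $j_0=0$, $\mu_0=1$. Since (9) fails, we can arrange that
$$j_k\ge j_{k-1}+k,\qquad \mu_k\le\mu_{k-1}/4,\qquad \mu_kj_k\le4^{-k}.$$
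For $j_{k-1}<j\le j_k$, let $\ell_j=j^{-2}+2^{-k}/j_k$. These numbers are summable. On the horizon $T=5\sum\ell_j$, define
$$g=\sum_j2^{-j}D_j,\qquad f_0=\sum_k\mu_k\Big(D_{j_k}+2\max_{j_{k-1}<j\le j_k}E_j\Big).\tag{12}$$
Both functionals are Lipschitz, because $\sum2^{-j}j^2$ and $\sum\mu_k2^kj_k$ converge.

Let $d_j(b)=\lfloor2^jb\rfloor \bmod 2$ and $W(b)=\sum_k\mu_kd_{j_k}(b)$. By Lemma 2.2(c), $v$ is finite on $[0,1]$ and $v\le W$ on $[0,1)$.

We claim that $v(b)=W(b)$ if $b\in[0,1]$ is not dyadic. Let $s$ be feasible. If all $E_j<1$, then $D_j=d_j(b)$ for all $j$ by Lemma 2.2(a), so $f_0(s)\ge W(b)$.

Otherwise, let $j$ be the first index with $E_j\ge1$, say $j_{k-1}<j\le j_k$. Then $D_i\in\{0,1\}$ for $i<j$, and
$$0\le b-\sum_{i<j}2^{-i}D_i\le2^{1-j}.$$
Since $b$ is not dyadic, $D_i=d_i(b)$ for $i<j$. Using $\sum_{l\ge k}\mu_l\le4\mu_k/3$, we get
$$f_0(s)\ge\sum_{l<k}\mu_ld_{j_l}(b)+2\mu_k\ge W(b).$$
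This proves the claim.

The set $B_k=\{b\in R:d_{j_k}(b)=1,\ d_{j_k}(b-u_k)=0\}$ has period $2^{1-j_k}$ and density greater than $1/4$. So, for each $k_0$, the complement of $\bigcup_{k\ge k_0}B_k$ has relative measure at most $3/4$ in every interval. By the Lebesgue density theorem it is null. Thus almost every $b$ lies in infinitely many $B_k$.

Next, the set of $b\in[0,1)$ with $\lfloor2^{j_{k-1}}b\rfloor\ne\lfloor2^{j_{k-1}}(b-u_k)\rfloor$ has measure at most $2^{j_{k-1}}|u_k|\le2^{-k}$. Almost every $b$ lies in only finitely many of these sets.

Consequently, for almost every $b\in[0,1]$ there are infinitely many $k$ such that $b-u_k\in[0,1)$ and
$$v(b-u_k)\le W(b)-\mu_k+\sum_{l>k}\mu_l\le v(b)-\tfrac23\mu_k.$$
For any $(y,r)$, insert $u_k$ into (1). For large $k$ of this kind,
$$\psi_b(y,r)\le v(b)-\tfrac23\mu_k+(|y|+r)\mu_k/k<v(b).$$
So $\sigma$ is not exact at $b$.

Under the stronger assumption, we can also require $\mu_k\le j_k^{-k}$. Replace the maximum in (12) by a sum, which does not affect the computation of $v$. Then $f_0$ and $g$ are integral functionals. In stage $j\in(j_{k-1},j_k]$, the derivatives of order $i$ of their integrands are $O(j_k^{2i+2-k})$ and $O(2^{-j}j^{2i+2})$. Both bounds tend to zero, so the integrands are $C^\infty$. □

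*Remark 4.1.* By Theorems 4.1 and 4.2, condition (9) is necessary and sufficient for $\sigma$ to be exact at almost every feasible right-hand side of every problem with Lipschitz data and $m=1$, $m_1=0$. The second part of Theorem 4.2 applies to every finite convex augmenting function, and to $\sigma(u)=|u|^\alpha$ for every $\alpha>0$.

## 5. Conclusions

For optimal control problems with Lipschitz data and at most one equality constraint, we proved that the augmented Lagrangian duality gap is zero for almost every right-hand side. For a single equality constraint, we identified the augmenting functions that are generically exact throughout this class. With two equality constraints, we constructed a $C^\infty$ problem whose gap is positive for almost every right-hand side in a square, and for a set of initial states of nearly full measure in a cube. No augmenting function that is continuous at the origin closes this gap.

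The examples rely on cutoff functions. We do not know whether a real-analytic problem with a fixed initial state and two terminal equality constraints can have a gap on a set of right-hand sides of positive measure. For $C^\infty$ data and one equality constraint, our results also leave open whether some order $|\log|u||^{-k}$ with $k>1$ suffices for generic exactness.

## References

1. Clarke, F.H. (1976), A new approach to Lagrange multipliers, *Mathematics of Operations Research*, 1, 165–174.
2. Fusco, G. and Motta, M. (2021), Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints, arXiv:2102.01467.
3. Huang, X.X. and Yang, X.Q. (2003), A unified augmented Lagrangian approach to duality and exact penalization, *Mathematics of Operations Research*, 28, 533–552.
4. Huang, X.X. and Yang, X.Q. (2005), Further study on augmented Lagrangian duality theory, *Journal of Global Optimization*, 31, 193–210.
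5. Kaufman, R. (1979), A singular map of a cube onto a square, *Journal of Differential Geometry*, 14, 593–594.
6. Keich, U. (1999), On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $R^2$, *Bulletin of the London Mathematical Society*, 31, 213–221.
7. Kolmogorov, A.N. and Tikhomirov, V.M. (1959), $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Matematicheskikh Nauk*, 14(2), 3–86.
8. Kupka, I. (1965), Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proceedings of the American Mathematical Society*, 16, 954–957.
9. Motta, M., Palladino, M. and Rampazzo, F. (2026), Minimizers that are not impulsive minimizers and higher order abnormality, arXiv:2603.11302.
10. Nikodym, O. (1927), Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fundamenta Mathematicae*, 10, 116–168.
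11. Palladino, M. and Vinter, R.B. (2014), Minimizers that are not also relaxed minimizers, *SIAM Journal on Control and Optimization*, 52, 2164–2179.
12. Rockafellar, R.T. (1974), Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM Journal on Control*, 12, 268–285.
13. Rockafellar, R.T. and Wets, R.J.-B. (1998), *Variational Analysis*, Springer-Verlag, Berlin.
14. Rubinov, A.M., Huang, X.X. and Yang, X.Q. (2002), The zero duality gap property and lower semicontinuity of the perturbation function, *Mathematics of Operations Research*, 27, 775–791.
15. Spingarn, J.E. and Rockafellar, R.T. (1979), The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research*, 4, 425–430.
16. Teo, K.L., Goh, C.J. and Wong, K.H. (1991), *A Unified Computational Approach to Optimal Control Problems*, Longman Scientific and Technical.
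17. Warga, J. (1971), Normal control problems have no minimizing strictly original solutions, *Bulletin of the American Mathematical Society*, 77, 625–628.
18. Yomdin, Y. (1983), The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen*, 264, 495–515.
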